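# Momentum LMO Methods under the ABC Condition: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Shulgin, Awad, Richtárik and Gorbunov (2026) proved a nonconvex convergence bound under the ABC noise condition for momentum methods built on a *linear minimization oracle* (LMO). This family contains normalized SGD, signSGD and Muon. Their proof expands the momentum error over the whole trajectory and removes the resulting sum of function gaps by a separate closure argument. We give a shorter proof in which that sum never arises. A single potential bounds both the accumulated gradient norms and the current noise level, and one induction step keeps it below an explicit perfect square. The proof is self-contained and gives the full master bound, for all step sizes and momentum parameters, with smaller constants.

## 1. Introduction

Normalized SGD, signSGD and Muon average stochastic gradients into a momentum vector and then take the best step of a fixed length in a chosen norm. When the gradient noise has bounded variance, their analysis is short (Cutkosky & Mehta, 2020; Kovalev, 2025). The noise caused by subsampling is often unbounded, however, even for least squares.

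**The Difficulty under ABC.** The ABC condition (Khaled & Richtárik, 2023) covers subsampling by letting the variance grow with the gap $f(x)-f_{\inf}$. This creates a feedback loop: the momentum error depends on past gaps, which depend on past momentum errors. Shulgin et al. (2026) first average over time, which leaves two unknown averages, each bounded in terms of the other. They then solve for one of them.

**Why an Induction Suffices.** Before averaging there is nothing to solve, because the noise at step $k$ depends on a gap that has already been bounded. The useful quantity to carry forward is the gap *plus* the accumulated gradient norms. A bound on this quantity is at once the convergence guarantee and the variance bound needed for the next step.

Our contributions are the following.

- **A proof without a closure argument.** We prove the main theorem of Shulgin et al. (2026) by a forward induction that uses only one-step inequalities. The complete proof is Appendix A.
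- **A slightly stronger bound.** Theorem 5.1 also controls the final function gap, and the coefficient of the term $\gamma Q^2M^2K$ in their bound drops from $4$ to $1$.
- **Direct consequences.** The $K^{-1/4}$ rate and the iteration complexity follow by substitution, with no separate case for bounded variance.

## 2. Related Work and Background

### 2.1. LMO Methods with Bounded Variance

The descent inequality in terms of the momentum error, and the separation of that error into drift and noise, come from the analysis of normalized SGD by Cutkosky & Mehta (2020). Pethick et al. (2025) and Kovalev (2025) treat general norms. We use both ingredients, in recursive form.

Adding an estimation error to the objective to form a potential is also standard. Cutkosky & Orabona (2019) and Fatkhullin et al. (2023) use the squared error, and Khirirat et al. (2025) use an unsquared error for normalized error feedback.

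### 2.2. Growing Variance

**The ABC Condition.** The closest work is Shulgin et al. (2026), which contains the only earlier proof of the theorem that we know of. The setting is theirs, as is the constant $A_{\mathrm{eff}}$ that absorbs the case $B>1$. Section 5.1 compares the two proofs.

**Distance-Dependent Noise.** Upadhyay et al. (2026) study normalized momentum when the variance grows with the distance from the starting point. They bound that distance by the total length of the steps and obtain the slower rate $K^{-1/6}$ under this weaker assumption. For SGD without momentum, Wu (2026) absorbs a similar feedback under a restriction on the step size.

**Inductive Bounds.** Carrying a bound on the trajectory forward in order to control the next error is familiar from high-probability analyses of clipping (Gorbunov et al., 2020). Our comparison with a perfect square is a discrete estimate of the type due to Bihari (1956). A close relative in optimization is Lemma 1 of Schmidt et al. (2011).

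Our proof invokes none of these results. Its new element is an induction hypothesis that makes the closure unnecessary.

## 3. Preliminaries and Assumptions

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with dual norm $\|\cdot\|_\star$. The objective $f:\mathbb R^d\to\mathbb R$ is differentiable, satisfies $f\ge f_{\inf}>-\infty$, and is $L$-smooth for some $L>0$:

$$\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|. \tag{1}$$

Fix constants $\rho,\bar\kappa$ such that, for all $u\in\mathbb R^d$,

$$\|u\|_\star\le\rho\|u\|_2,\qquad \|u\|_2\le\bar\kappa\|u\|_\star. \tag{2}$$

**Stochastic Gradients.** Write $\mathbb E_k$ for expectation conditional on $x^0,g^0,\dots,x^{k-1},g^{k-1},x^k$. The stochastic gradient $g^k$ at $x^k$ satisfies $\mathbb E_k g^k=\nabla f(x^k)$ and the ABC condition

$$\mathbb E_k\|g^k\|_2^2\le 2A\big(f(x^k)-f_{\inf}\big)+B\|\nabla f(x^k)\|_2^2+C, \tag{3}$$

where $A,B,C\ge0$. Put

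$$A_{\mathrm{eff}}:=A+L\bar\kappa^2(B-1)_+,\qquad Q:=\rho\sqrt{2A_{\mathrm{eff}}}.$$

## 4. Algorithm Family

Given $\gamma>0$ and $\alpha\in(0,1]$, set $\beta:=1-\alpha$ and iterate

$$m^{k+1}=\beta m^k+\alpha g^k,\qquad d^k\in\arg\min_{\|d\|\le1}\langle m^{k+1},d\rangle,\qquad x^{k+1}=x^k+\gamma d^k. \tag{4}$$

Thus $\langle m^{k+1},d^k\rangle=-\|m^{k+1}\|_\star$. The Euclidean, $\ell_\infty$ and spectral norms give normalized SGD with momentum, signSGD with momentum and Muon, respectively.

**Initialization.** The point $x^0$ is fixed. The vector $m^0$ may be random and integrable; in particular, $m^0=g^0$ is allowed. We write

$$\Delta_0:=f(x^0)-f_{\inf},\qquad E_0:=\mathbb E\|m^0-\nabla f(x^0)\|_\star,\qquad G_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{k+1})\|_\star .$$

## 5. Main Result

Let $M:=\sqrt{\alpha/(2-\alpha)}$, and define

$$a:=\Big(\frac32+\frac{2\beta}{\alpha}\Big)L\gamma^2+2\gamma\rho M\sqrt C,\qquad q:=\gamma QM,\qquad D_k:=\Delta_0+\frac{2\gamma}{\alpha}E_0+ka. \tag{5}$$

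**Theorem 5.1** (Master bound). *Under the assumptions of Section 3, for all $\gamma>0$, $\alpha\in(0,1]$ and $K\ge1$, the method (4) satisfies*

$$\boxed{\ \mathbb E\big[f(x^K)-f_{\inf}\big]+\gamma K\,G_K\ \le\ \big(\sqrt{D_K}+Kq\big)^2.\ } \tag{6}$$

The proof is in Appendix A. Expanding the square gives the full statement of the earlier theorem.

**Corollary 5.2** (Theorem A.1 of Shulgin et al., 2026). *Under the same assumptions,*

$$G_K\le\frac{\Delta_0}{\gamma K}+\frac72L\gamma+2L\gamma\frac{1-\alpha}{\alpha}+\frac{2E_0}{\alpha K}+4\gamma Q^2M^2K+2QM\sqrt D+2\rho\sqrt C\,M, \tag{7}$$

*where*

$$D:=\Delta_0+\Big(2L\frac{1-\alpha}{\alpha}+\frac{7L}4\Big)K\gamma^2+\frac{2\gamma}{\alpha}E_0+2\gamma K\rho\sqrt C\,M.$$

*Proof.* Drop the nonnegative gap in (6), expand the square and divide by $\gamma K$. The result is (7) with $\frac32$ in place of $\frac72$, with $1$ in place of $4$, and with $D_K\le D$ in place of $D$. $\square$

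**Corollary 5.3** (Horizon-tuned rate). *Under the same assumptions,*

$$G_K\le\frac{2\Delta_0}{\gamma K}+\frac{4E_0}{\alpha K}+\frac{4L\gamma}{\alpha}+4\rho\sqrt{C\alpha}+2Q^2\alpha\gamma K. \tag{8}$$

*In particular, if $\alpha=\alpha_0K^{-1/2}$ and $\gamma=\gamma_0K^{-3/4}$ with $\alpha_0\in(0,\sqrt K]$ and $\gamma_0>0$, then*

$$G_K\le\Big[\frac{2\Delta_0}{\gamma_0}+\frac{4L\gamma_0}{\alpha_0}+4\rho\sqrt{C\alpha_0}+4\rho^2A_{\mathrm{eff}}\alpha_0\gamma_0\Big]K^{-1/4}+\frac{4E_0}{\alpha_0}K^{-1/2}. \tag{9}$$

*Proof.* The right side of (6) is at most $2D_K+2K^2q^2$. Now use $M^2\le\alpha$ and $\frac32+\frac{2\beta}{\alpha}\le\frac2\alpha$. $\square$

Up to absolute and norm-equivalence constants, every term of (9) occurs in Theorem 5.1 of Shulgin et al. (2026). Hence (9) implies that theorem too, without logarithmic factors. (The numerical constants printed in their Corollary A.2 use $\alpha/2$ in place of the larger $M^2$. They do not follow from (7) by substitution, and we do not claim them.)

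### 5.1. Proof Sketch

**Step 1: The Gap Bounds the Variance.** Smoothness turns (3) into the variance bound $2A_{\mathrm{eff}}(f(x^k)-f_{\inf})+C$.

**Step 2: Drift and Noise.** The momentum error is the sum of a drift $h^k$ and a noise average $v^{k+1}$. Each obeys a one-step recursion.

**Step 3: The Potential.** Let $\Phi_k$ be the left side of (6) at time $k$, plus $\frac{2\gamma}{\alpha}\mathbb E\|h^k\|_\star$. With this weight the drift cancels from the descent inequality.

**Step 4: The Induction.** If $\Phi_k\le r_k^2$, the next noise has root mean square at most $\sqrt C+\sqrt{2A_{\mathrm{eff}}}\,r_k$. When $r_k$ is nondecreasing, the noise average stays below $M$ times this level. This gives $\Phi_{k+1}\le(r_k+q)^2+a$, so $r_k=\sqrt{D_k}+kq$ works.

**Comparison with the Earlier Proof.** Both proofs use the variance bound, the descent inequality and the separation of drift from noise. The table shows what happens to the remaining stages of Shulgin et al. (2026). Equation numbers in the left column are theirs.

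| Stage of the earlier proof | In this proof |
|---|---|
| Unroll the error and estimate geometrically weighted sums, (40) and (43)–(47) | Two one-step recursions |
| Apply Cauchy–Schwarz over time and exchange sums, (48)–(50) | Not needed |
| Sum the descent inequality twice more and insert the error bound again, (52)–(53) | Not needed, since the gap is part of $\Phi_k$ |
| Solve a quadratic inequality for the average gap and substitute back, (54)–(56) | One induction step, whose conclusion is the theorem |

## 6. Complexity Analysis

**Theorem 6.1** (Iteration complexity). *Let $\varepsilon>0$ and $S:=\max\{\rho\sqrt C,\,Q\sqrt{\Delta_0}\}$. Reading division by zero as $+\infty$, choose $\alpha$, a positive integer $K$, and $\gamma$ so that*

$$\alpha=\min\Big\{1,\frac{\varepsilon^2}{400S^2}\Big\},\qquad K\ge\frac1\alpha\max\Big\{\frac{400L\Delta_0}{\varepsilon^2},\frac{20E_0}{\varepsilon}\Big\},\qquad \gamma=\min\Big\{\frac{\varepsilon}{20L(1+1/\alpha)},\frac{\varepsilon}{10Q^2\alpha K}\Big\}.$$

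*Then $G_K\le\varepsilon$. Up to rounding, the number of iterations is therefore*

$$K=\mathcal O\Big(\Big(\frac{L\Delta_0}{\varepsilon^2}+\frac{E_0}{\varepsilon}\Big)\Big(1+\frac{S^2}{\varepsilon^2}\Big)\Big). \tag{10}$$

*Proof.* We check that each of the five terms of (8) is at most $\varepsilon/5$. The choice of $K$ handles the second term, the choice of $\gamma$ the third and fifth, and the choice of $\alpha$ the fourth. For the first,

$$\frac{2\Delta_0}{\gamma K}=\max\Big\{\frac{40L\Delta_0(1+1/\alpha)}{\varepsilon K},\ \frac{20Q^2\Delta_0\alpha}{\varepsilon}\Big\}\le\max\Big\{\frac\varepsilon5,\frac\varepsilon{20}\Big\}.\qquad\square$$

**Remarks.**

- **Growing variance ($Q>0$).** Since $\Delta_0\le S^2/Q^2$, the term $L\Delta_0S^2/\varepsilon^4$ in (10) is at most the term $LS^4/(Q^2\varepsilon^4)$ in Theorem A.3 of Shulgin et al. (2026). The other terms agree, so their complexity bound follows.
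- **Bounded variance ($Q=0$).** For $(A,B,C)=(0,1,\sigma^2)$, the same statement gives the known leading term $L\Delta_0\rho^2\sigma^2/\varepsilon^4$ (Kovalev, 2025).

## 7. Conclusion

Convergence of momentum LMO methods under the ABC condition needs no separate estimate of the history of function gaps. Once the final gap is kept on the left side of the convergence bound, the bound at time $k$ controls the noise in the next step, and the theorem follows by induction.

## A. Analysis: Detailed Proof of Theorem 5.1

Since $\|x^k-x^0\|\le k\gamma$, all expectations below are finite. Integrating (1) along a segment gives the usual bound

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{11}$$

**Step 1: The Gap Bounds the Variance.** The minimum over $y$ of the right side of (11) is $f(x)-\|\nabla f(x)\|_\star^2/(2L)$, and it is at least $f_{\inf}$. By (2), therefore, $\|\nabla f(x)\|_2^2\le2L\bar\kappa^2(f(x)-f_{\inf})$. For $\xi^k:=g^k-\nabla f(x^k)$, unbiasedness and (3) now give

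$$\mathbb E\|\xi^k\|_2^2=\mathbb E\|g^k\|_2^2-\mathbb E\|\nabla f(x^k)\|_2^2\le2A_{\mathrm{eff}}\,\mathbb E\big[f(x^k)-f_{\inf}\big]+C. \tag{12}$$

**Step 2: Drift and Noise.** Define

$$v^0:=0,\qquad v^{k+1}:=\beta v^k+\alpha\xi^k,\qquad h^k:=\beta\big(m^k-v^k-\nabla f(x^k)\big).$$

The momentum update then reads $m^{k+1}=\nabla f(x^k)+h^k+v^{k+1}$. Hence $h^{k+1}=\beta\big(h^k+\nabla f(x^k)-\nabla f(x^{k+1})\big)$, and (1) gives

$$\|h^{k+1}\|_\star\le\beta\|h^k\|_\star+\beta L\gamma. \tag{13}$$

Since $v^k$ is determined before $g^k$ is drawn and $\mathbb E_k\xi^k=0$,

$$\mathbb E\|v^{k+1}\|_2^2=\beta^2\,\mathbb E\|v^k\|_2^2+\alpha^2\,\mathbb E\|\xi^k\|_2^2. \tag{14}$$

**Step 3: The Potential.** By the choice of $d^k$ and the triangle inequality, followed by (1) and (2),

$$\begin{aligned}
\langle\nabla f(x^k),d^k\rangle&=-\|m^{k+1}\|_\star-\langle h^k+v^{k+1},d^k\rangle\\
&\le-\|\nabla f(x^k)\|_\star+2\|h^k+v^{k+1}\|_\star\\
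&\le-\|\nabla f(x^{k+1})\|_\star+L\gamma+2\|h^k\|_\star+2\rho\|v^{k+1}\|_2 .
\end{aligned}$$

So (11) yields

$$f(x^{k+1})+\gamma\|\nabla f(x^{k+1})\|_\star\le f(x^k)+\tfrac32L\gamma^2+2\gamma\|h^k\|_\star+2\gamma\rho\|v^{k+1}\|_2 .$$

Add $2\gamma/\alpha$ times (13), use $1+\beta/\alpha=1/\alpha$, and take expectations. For the potential

$$\Phi_k:=\mathbb E\Big[f(x^k)-f_{\inf}+\gamma\sum_{i=1}^{k}\|\nabla f(x^i)\|_\star+\frac{2\gamma}{\alpha}\|h^k\|_\star\Big],$$

this gives

$$\Phi_{k+1}\le\Phi_k+\Big(\frac32+\frac{2\beta}{\alpha}\Big)L\gamma^2+2\gamma\rho\,\mathbb E\|v^{k+1}\|_2. \tag{15}$$

**Step 4: The Induction.** Set $r_k:=\sqrt{D_k}+kq$ and $\sigma_k:=\sqrt C+\sqrt{2A_{\mathrm{eff}}}\,r_k$. Both sequences are nondecreasing. We claim that for every $k\ge0$,

$$\boxed{\ \Phi_k\le r_k^2\qquad\text{and}\qquad\mathbb E\|v^k\|_2^2\le M^2\sigma_k^2.\ } \tag{16}$$

For $k=0$ this holds because $v^0=0$ and $\mathbb E\|h^0\|_\star\le E_0$.

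Assume (16) for some $k$. The expected gap is at most $\Phi_k$, so (12) gives $\mathbb E\|\xi^k\|_2^2\le\sigma_k^2$. By (14) and the identity $\beta^2M^2+\alpha^2=M^2$,

$$\mathbb E\|v^{k+1}\|_2^2\le M^2\sigma_k^2\le M^2\sigma_{k+1}^2 .$$

In particular, $\mathbb E\|v^{k+1}\|_2\le M\sigma_k$. Inserting this into (15) and recalling (5), we obtain

$$\Phi_{k+1}\le r_k^2+2qr_k+a\le(r_k+q)^2+a\le r_{k+1}^2 .$$

The last inequality is $(\sqrt{D_k}+t)^2+a\le(\sqrt{D_k+a}+t)^2$ with $t=(k+1)q\ge0$. This proves (16) for $k+1$.

Finally, the left side of (6) is at most $\Phi_K$, and the right side equals $r_K^2$. $\blacksquare$
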